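\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\pd}{p_{\mathrm{data}}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\begin{document}

\parindent0pt
\parskip8pt

\title{\bf A short proof of the nudging contraction in thermoacoustic tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bonnefond and Marinesque showed that one step of \emph{back and forth nudging} (BFN) contracts the reconstruction error of thermoacoustic tomography, in dimension three, for a constant sound speed, smooth initial data and complete noise-free measurements. We prove their theorem by differentiating a single weighted energy. Apart from the existence of solutions, only Huygens' principle is used. If the feedback has gain $k>0$ on a shell of thickness $\e$ around the unit sphere, the Dirichlet norm of the error in the reconstruction ball is multiplied by at most $e^{-k\e^2/8}$. The same estimate shows that, in this setting, the whole sequence of iterates converges geometrically in $L^2$.
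\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

In thermoacoustic tomography (TAT), one seeks the initial value of a pressure wave from measurements taken around the body that emitted it (see \cite{KK} for a survey). The BFN algorithm of Auroux and Blum \cite{AB} treats such problems by running the model forward and backward in time, with a feedback that pulls the computed state towards the measurements. Bonnefond and Marinesque \cite{BM} adapted it to TAT. Their main result, \cite[Theorem~3]{BM}, is that one step contracts the error in the ideal case: three dimensions, constant speed, complete and exact data.

The proof in \cite{BM} bounds from below the energy that the feedback absorbs, in two stages. First, the damped wave is compared with a free wave through an auxiliary Cauchy problem and a differential inequality, in the spirit of Haraux \cite{Har}. Second, an observability inequality for the free wave is deduced from the trace identity of Finch, Patch and Rakesh \cite{FPR}, which is the theorem behind their inversion of spherical means.

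Related schemes have been analysed in wider settings. Ramdani, Tucsnak and Weiss \cite{RTW} obtain geometric convergence for abstract systems under an exact observability assumption, and Haine \cite{Hai} identifies the limit when this assumption fails. Chervova and Oksanen \cite{CO} prove a geometric rate for a boundary feedback under a visibility condition, by microlocal arguments of the type introduced in \cite{BLR}. Imperiale, Moireau and Tonnoir \cite{IMT} treat measurements on a subdomain of an unbounded domain, including noise and artificial boundaries.

In this paper we do not estimate the absorbed energy at all. The algorithm discards everything outside the reconstruction ball, so energy that the feedback keeps out is as harmless as energy that it absorbs. By Huygens' principle, the error lies entirely outside the observation shell when the backward evolution starts. It is therefore enough to bound the energy that \emph{crosses} the shell. Now the energy flux of a wave $u$ is linear in $\partial_t u$, while the dissipation is quadratic in $\partial_t u$, and the bound follows by completing a square. This replaces both stages of the proof in \cite{BM}: no comparison problem, trace identity or observability inequality is needed.

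The device of an exponential weight is classical. It is the method of Gaffney \cite{Gaf} and Davies \cite{Dav} for the heat equation, and Todorova and Yordanov \cite{TY} used weighted energies to show that damping confines a wave to a parabolic region. Our contribution is the observation that such a weight, varying only across the observation shell, proves the theorem of \cite{BM} directly.

Section~\ref{pres} recalls the algorithm and states the theorem, and Section~\ref{proof} contains its complete proof. Section~\ref{iter}, which is not needed for that proof, deals with the repetition of the step.

\subsection*{Notation}

\begin{itemize}
\item $B(0,r)$ is the open ball of $\R^3$ with center $0$ and radius $r$, and $A(r_1,r_2)=\{x\in\R^3: r_1<|x|<r_2\}$.
\item We fix $0<\e<1$ and set $\Omega=B(0,1-\e)$ and $T=2$.
\item Functions are real valued. The energy density and the energy of $u(x,t)$ are
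\[
\En_u=\tfrac12\left((\partial_t u)^2+|\nabla u|^2\right),\qquad E_u(t)=\int_{\R^3}\En_u(x,t)\ud x .
\]
\end{itemize}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Presentation of the method}
\label{pres}

\subsection{The TAT problem}

The unknown $f_0$ is a $C^\infty$ function on $\R^3$ that vanishes outside $\Omega$. The pressure solves
\[
(\partial_{tt}-\Delta)\pd=0,\qquad \pd(\cdot,0)=f_0,\qquad \partial_t\pd(\cdot,0)=0 .
\]
As in \cite{BM}, complete measurements on the unit sphere are modelled by the knowledge of $\phi\,\pd$ for $0\le t\le T$, where
\[
\phi\in C_c^\infty\big(A(1-\e,1+\e)\big),\qquad 0\le\phi\le1,\qquad \phi=1\ \text{ on } A(1-\tfrac\e2,1+\tfrac\e2).
\]
For $k\ge0$ we write $L_k=\partial_{tt}-\Delta+k\phi\,\partial_t$.

\subsection{Some facts about the wave equation}

We take two facts from the textbooks (see \cite[Sections 2.4 and 7.2]{Ev} and \cite[Chapter~I]{So}).

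\emph{Existence and uniqueness.} If the Cauchy data and the right-hand side are smooth and compactly supported, the Cauchy problem for $L_k$ has a unique smooth solution on $\R^3\times[0,T]$, and this solution has compact support.

\emph{Huygens' principle.} If $L_0w=0$ and the Cauchy data of $w$ are smooth and vanish outside $\Omega$, then $w=0$ for $|x|<t-(1-\e)$. In particular, $w(\cdot,T)$ and $\partial_tw(\cdot,T)$ vanish on $B(0,1+\e)$.

Multiplying the equation $L_ku=0$ by $\partial_tu$ gives
\begin{equation}
\label{local}
\partial_t\En_u=\operatorname{div}(\partial_tu\,\nabla u)-k\phi\,(\partial_tu)^2 .
\end{equation}
For $k=0$ and compactly supported $u$, integration over $\R^3$ shows that $E_u$ is constant.

\subsection{Nudging}

\begin{Definition}[One BFN step, after \cite{BM}]
\label{bfn}
Let $k>0$, and let $f_{0,1}$ be an estimate of $f_0$ that vanishes outside $\Omega$.
\begin{enumerate}
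\item \textsf{[Forward evolution]} Solve $L_0p_1=0$ on $[0,T]$ with Cauchy data $(f_{0,1},0)$ at $t=0$.
\item \textsf{[Backward evolution]} Solve
\begin{equation}
\label{back}
L_0\tilde p_1=k\phi\,\partial_t(\tilde p_1-\pd)
\end{equation}
from $t=T$ down to $t=0$, with the same Cauchy data as $p_1$ at $t=T$.
\item \textsf{[Update]} Set $f_{0,2}=\mathbf 1_\Omega\,\tilde p_1(\cdot,0)$.
\end{enumerate}
\end{Definition}

\begin{Theorem}
\label{main}
Let $f_0,f_{0,1}\in C^\infty(\R^3)$ vanish outside $\Omega$, let $k>0$, and let $f_{0,2}$ be given by Definition~\ref{bfn}. Then
\begin{equation}
\label{contraction}
\norm{\nabla(f_0-f_{0,2})}_{L^2(\Omega)}\le s\norm{\nabla(f_0-f_{0,1})}_{L^2(\Omega)},\qquad s=e^{-k\e^2/8}<1 .
\end{equation}
\end{Theorem}

This is \cite[Theorem~3]{BM}, under the standing support and smoothness assumptions of that paper. The statement there asks for some $s<1$ depending only on $f_0$, $\phi$ and $k$, and denotes the Dirichlet norm by $\norm{\cdot}_{H^1_0(\R^3)}$. Both errors vanish outside $\Omega$, so \eqref{contraction} is literally the inequality of \cite{BM} whenever $f_{0,2}\in H^1(\R^3)$. The update may, however, create a jump on $\partial\Omega$ (Remark~\ref{jump}). In that case the left-hand side in \cite{BM} is finite only if the gradient is taken off $\partial\Omega$, and one again gets \eqref{contraction}. This reading is implicit in \cite{BM}, where multiplication by $\mathbf 1_\Omega$ is taken not to increase the norm.

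%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section[Proof of Theorem 2]{Proof of Theorem~\ref{main}}
\label{proof}

\subsection{The equation of the error}
\label{error}

Set $g=f_{0,1}-f_0$ and
\[
w=p_1-\pd,\qquad u(x,t)=(\tilde p_1-\pd)(x,T-t).
\]
Then $w$ is the free wave with Cauchy data $(g,0)$, and \eqref{back} becomes
\begin{equation}
\label{equ}
L_ku=0,\qquad u(\cdot,0)=w(\cdot,T),\qquad \partial_tu(\cdot,0)=-\partial_tw(\cdot,T).
\end{equation}
By Huygens' principle, these Cauchy data vanish on $B(0,1+\e)$. Since $E_w$ is constant and $u(\cdot,T)=f_{0,2}-f_0$ on $\Omega$, we have
\[
E_u(0)=\tfrac12\norm{\nabla g}_{L^2(\Omega)}^2,\qquad
\tfrac12\norm{\nabla(f_0-f_{0,2})}_{L^2(\Omega)}^2\le\int_\Omega\En_u(x,T)\ud x .
\]
As $e^{-k\e^2/(2T)}=s^2$, the theorem follows from the next lemma.

\subsection{Weighted energy inequality}

\begin{Lemma}
\label{cross}
Let $k>0$, and let $u$ be a smooth, compactly supported solution of $L_ku=0$ on $\R^3\times[0,T]$ whose Cauchy data vanish on $B(0,1+\e/2)$. Then
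\[
\int_\Omega\En_u(x,T)\ud x\le e^{-k\e^2/(2T)}E_u(0).
\]
\end{Lemma}

\begin{proof}
Let $\psi(x)=\min\{\e,\operatorname{dist}(x,B(0,1-\e/2))\}$. This $1$-Lipschitz function equals $0$ on $\Omega$ and $\e$ outside $B(0,1+\e/2)$. It varies only where $\phi=1$, so $|\nabla\psi|^2\le\phi$ almost everywhere. For $a>0$, put
\[
F(t)=\int_{\R^3}e^{-a\psi(x)}\,\En_u(x,t)\ud x .
\]
Identity \eqref{local}, an integration by parts and the inequality $aXY\le kX^2+\frac{a^2}{4k}Y^2$, with $X=|\partial_tu|\,|\nabla\psi|$ and $Y=|\nabla u|$, give
\[
F'=\int_{\R^3}e^{-a\psi}\left(a\,\partial_tu\,\nabla\psi\cdot\nabla u-k\phi\,(\partial_tu)^2\right)
\le\frac{a^2}{4k}\int_{\R^3}e^{-a\psi}|\nabla u|^2\le\frac{a^2}{2k}F .
\]
The assumption on the Cauchy data gives $F(0)=e^{-a\e}E_u(0)$. Hence
\[
\int_\Omega\En_u(x,T)\ud x\le F(T)\le\exp\Big(\frac{a^2T}{2k}-a\e\Big)E_u(0),
\]
and we choose $a=k\e/T$.
\end{proof}

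This completes the proof of Theorem~\ref{main}.

\begin{Remark}
No rate is part of the statement of \cite[Theorem~3]{BM}, but its proof gives the factor $1-\frac12k\e e^{-4k}$ for the squared norms. That factor is better than our $s^2=e^{-k\e^2/4}$ for small $k$. It never goes below $1-\e/(8e)$, however, and it tends to $1$ as $k\to\infty$, whereas $s^2$ tends to $0$. Since $1-s^2\ge\frac14k\e^2e^{-k}$, our factor is the smaller one as soon as $k\ge\frac13\log(2/\e)$.
\end{Remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Iteration of the algorithm}
\label{iter}

Because $f_{0,2}$ may jump on $\partial\Omega$, Theorem~\ref{main} cannot simply be applied again with $f_{0,2}$ in place of $f_{0,1}$. There are two remedies. One is to keep the algorithm and measure the error in $L^2$. The other is to keep the Dirichlet norm and replace the cutoff by a projection, as in \cite{SU,CO}. For $h\in H^1(\Omega)$, let $Ph\in H^1_0(\Omega)$ be $h$ minus the harmonic extension of its boundary value. Then $P$ is the identity on $H^1_0(\Omega)$, and $\norm{\nabla Ph}_{L^2(\Omega)}\le\norm{\nabla h}_{L^2(\Omega)}$ by orthogonality. Functions on $\Omega$ are extended by zero, and the evolutions are now understood in the weak sense.

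\begin{Corollary}
Let $f_0$, $k$ and $s$ be as in Theorem~\ref{main}.
\begin{itemize}
\item[(a)] For every $f_{0,1}\in L^2(\Omega)$, the iterates of Definition~\ref{bfn} satisfy
\[
\norm{f_0-f_{0,n+1}}_{L^2(\R^3)}\le s^n\norm{f_0-f_{0,1}}_{L^2(\R^3)} .
\]
\item[(b)] If the update is replaced by $f_{0,2}=P(\tilde p_1(\cdot,0)|_\Omega)$, then for every $f_{0,1}\in H^1_0(\Omega)$ the iterates lie in $H^1(\R^3)$ and satisfy
\[
\norm{\nabla(f_0-f_{0,n+1})}_{L^2(\R^3)}\le s^n\norm{\nabla(f_0-f_{0,1})}_{L^2(\R^3)} .
\]
\end{itemize}
\end{Corollary}

\begin{proof}
With the notation of Section~\ref{error}, let $Kg=u(\cdot,T)|_\Omega$. One step sends the error $g$ to $Kg$ in case (a) and to $PKg$ in case (b). The damping is a bounded perturbation of the generator of the free wave group, both on $L^2\times H^{-1}$ and on $H^1\times L^2$. Thus $K$ is continuous from $L^2(\Omega)$ to $L^2(\Omega)$ and from $H^1_0(\Omega)$ to $H^1(\Omega)$, and it suffices to estimate one step for $g\in C_c^\infty(\Omega)$. Theorem~\ref{main} then gives (b).

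For (a), let $W$ be the free wave with Cauchy data $(0,g)$, so that $\partial_tW=w$. Let $U$ solve $L_kU=0$ with Cauchy data $(-W(\cdot,T),w(\cdot,T))$. These data vanish on $B(0,1+\e)$, which contains the support of $\phi$. Consequently
\[
\partial_{tt}U(\cdot,0)=-\Delta W(\cdot,T)-k\phi\,w(\cdot,T)=-\partial_tw(\cdot,T).
\]
So $\partial_tU$ solves \eqref{equ}, and $\partial_tU=u$. Lemma~\ref{cross}, applied to $U$, yields
\[
\tfrac12\norm{Kg}_{L^2(\Omega)}^2\le\int_\Omega\En_U(x,T)\ud x\le s^2E_U(0)=s^2E_W(0)=\tfrac12s^2\norm{g}_{L^2(\Omega)}^2 .\qedhere
\]
\end{proof}

\begin{Remark}
\label{jump}
The jump does occur. Let $\e\le1/5$ and $R=1-\e$. Take $\phi$ radial, and take $g\in C_c^\infty(\Omega)$ radial, nonnegative, and positive for $|x|=R-\e$. Regard radial functions as even functions of $r\in\R$, and put
\[
G(r)=\tfrac12rg(r),\qquad v_0(r,\tau)=G(r+\tau)+G(r-\tau).
\]
Let $v(r,\tau)=r\,u(r,T+\tau)$ for $-T\le\tau\le0$, and $v=v_0$ for $\tau<-T$. Then $(\partial_{\tau\tau}-\partial_{rr})v=-k\phi\,\partial_\tau v$, and $\phi v=0$ for $\tau\le-T$. Duhamel's formula gives
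\[
v(r,\tau)=v_0(r,\tau)-\frac k2\int_\R\phi(\rho)\,v(\rho,\tau-|r-\rho|)\ud\rho .
\]
For small $k$, this equation is solved by a Neumann series in the supremum norm. We have $v_0(\sigma,\tau)=\operatorname{sgn}(\sigma)\,G(|\sigma|+\tau)$ when $|\sigma|\ge R$ and $\tau\le0$, and $G$ vanishes outside $(-R,R)$. At the point $(R,0)$ the terms of order $0$ and $1$ therefore vanish, and
\[
v(R,0)=\frac{k^2}4\iint_{R<\sigma<\rho}\phi(\rho)\,\phi(\sigma)\,G\big(R-2(\rho-\sigma)\big)\ud\sigma\ud\rho+O(k^3).
\]
The integrand is nonnegative because $R\ge4\e$, and it is positive at $(\sigma,\rho)=(1-\e/4,1+\e/4)$. For small $k>0$, then, $u(\cdot,T)$ does not vanish on $\partial\Omega$, and $f_{0,2}\notin H^1(\R^3)$.
\end{Remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}

In the ideal setting of \cite{BM}, the BFN step contracts for two reasons. The forward evolution carries the whole error beyond the observation shell, and the backward evolution lets at most a fraction $e^{-k\e^2/4}$ of its energy return to the reconstruction ball. The dimension enters only through Huygens' principle. The weight, on the other hand, requires the observation region to enclose the object, so the argument does not cover the incomplete data that \cite{BM} studies numerically.

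\end{document}
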